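\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wto}{\stackrel{\mathsf{w}}{\to}}

\title{A short proof of the fixed-b limit theorem\\ for reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atchad\'e proved that fixed-b confidence intervals are asymptotically valid for every reversible ergodic Markov chain with finite and positive asymptotic variance. We give a short, self-contained proof. The sample mean and the variance estimator are exact functions of one vector-valued sum. After a spectral cut-off, a single covariance inequality reduces that sum to a finite-dimensional martingale. Neither the Kipnis--Varadhan theorem nor an invariance principle is used. Instead of two continuous derivatives, the lag window needs only a Lipschitz bound at the origin, so the Bartlett window is covered as well.

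\medskip\noindent
\emph{Keywords:} confidence interval; fixed-b asymptotics; lag-window estimators; MCMC; reversible Markov chains
\end{abstract}

\section{Introduction}

An error bar for a Markov chain average requires a limit theorem and an estimate of scale. For reversible chains, Kipnis and Varadhan \cite{KV} supply the limit theorem as soon as the asymptotic variance $\sigma_P^2(h)$ is finite. Atchad\'e \cite[Theorem 2.2]{A} showed that estimating the scale costs no further assumption on the chain. He Studentizes by the fixed-b lag-window estimator $\sigma_n^2$ of Kiefer, Vogelsang and Bunzel \cite{KVB} and Kiefer and Vogelsang \cite{KiV}, and obtains a limit law that depends only on the window. An earlier result of Atchad\'e and Cattaneo \cite{AC} did not need reversibility, but required a rate of convergence. This paper gives a simpler proof of the theorem of \cite{A}, in its full generality.

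The proof in \cite{A} quotes the martingale approximation of \cite{KV} and extends it to weighted sums. It then uses the martingale invariance principle, Kadota's theorem on differentiating Mercer expansions, a tightness estimate, a comparison of $\sigma_n^2$ with an auxiliary quadratic form, and a successful coupling. The only other route we know is to insert the Kipnis--Varadhan invariance principle into the continuous mapping argument of \cite{KiV}, then diagonalize the limiting Brownian functional and remove stationarity. That route moves the difficulty into the invariance principle, which calls for uniform control of the partial sums. Gordin and Peligrad \cite[Proposition 9]{GP}, for instance, obtain this control from a maximal inequality for reversible chains.

We work with a single sum $V_n=n^{-1/2}\sum_{k=1}^nF(k/n)(h(X_k)-\pi(h))$, where $F$ is a curve in $\ell^2$ built from the window $w$. Two observations make the proof short. First, one algebraic identity expresses $\sigma_n^2$ through $V_n$ with no remainder, and also gives $|F(s)-F(t)|^2=2(w(0)-w(s-t))$. We can therefore sum by parts in $V_n$ without knowing that any eigenfunction is smooth. Second, the part of $h$ with spectrum near $1$, which is the obstacle to solving the Poisson equation, has nonnegative autocovariances. It can therefore be bounded term by term, whatever the weights. The same termwise bound handles the other errors. Apart from the spectral theorem and basic facts on weak convergence, we quote only Mercer's theorem and the scalar martingale central limit theorem.

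The individual devices are classical. Approximation by a martingale plus a telescoping term is due to Gordin \cite{G}. Its Markov and spectral forms are due to Gordin and Lif\v{s}ic \cite{GL78,GL81} and to \cite{KV}. Our decomposition (\ref{decomp}) is that of \cite[equation (14)]{GP}, with the familiar sharp spectral cut-off in place of averaging. Waymire \cite{W} discusses the reduction to a solvable Poisson equation in continuous time, and Peligrad \cite{P} treats sums with scalar weights for reversible chains. The use of Mercer's expansion follows \cite{A}. Truncating such an expansion, so that finite-dimensional limit theorems suffice, appears in Sun \cite{S}. Our contribution is the combination described in the previous paragraph.

Section~\ref{secmain} states the theorem and Section~\ref{secproofs} proves it. The Appendix states the textbook results that we quote.

\subsection{Notation}

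Let $\pi$ be a probability measure on a measurable space $(\mathsf{X},\mathcal{B})$. We write $\pi(f)=\int f\,\dd\pi$ and $\bar f=f-\pi(f)$. The space $L^2(\pi)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $L_0^2(\pi)$ consists of its elements with mean zero. In a sequence space $\ell^2$ we write $|a|$ and $a\cdot b$ instead. The supremum norm of a function is $|\cdot|_\infty$, and $\|\nu_1-\nu_2\|_{\mathrm{tv}}=\sup_{|f|_\infty\le1}|\nu_1(f)-\nu_2(f)|$. Weak convergence is denoted by $\wto$.

\section{Fixed-b confidence intervals for reversible Markov chains}\label{secmain}

Let $P$ be a Markov kernel that is reversible with respect to $\pi$. Our ergodicity assumption is that of \cite{A}.

\begin{itemize}
\item[A1] For $\pi$-almost every $x$,
\begin{equation}\label{ergo}
\lim_{n\to\infty}\|P^n(x,\cdot)-\pi\|_{\mathrm{tv}}=0 .
\end{equation}
\end{itemize}

Let $\{X_n,\,n\ge0\}$ be a Markov chain with kernel $P$. We write $\E_x$ when it starts at $x$, and $\E_\pi$ when it is stationary. The operator $P$ is a self-adjoint contraction of $L_0^2(\pi)$, with spectral resolution $\mathcal{E}$ on $[-1,1]$. For $f\in L_0^2(\pi)$ and $\ell\in\mathbb{Z}$, put $\mu_f(\cdot)=\langle f,\mathcal{E}(\cdot)f\rangle$ and
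\[
\gamma_\ell(f)=\langle f,P^{|\ell|}f\rangle=\int\lambda^{|\ell|}\,\mu_f(\dd\lambda).
\]

\subsection{The limit theorem}

Fix a real-valued function $h\in L^2(\pi)$. Its asymptotic variance is
\[
\sigma_P^2(h)=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\mu_{\bar h}(\dd\lambda),
\]
where the integrand is $+\infty$ at $\lambda=1$. Let $\hat\pi_n(h)=n^{-1}\sum_{k=1}^nh(X_k)$. The lag-window estimator with window $w$ and bandwidth $n$, written as a double sum, is
\begin{equation}\label{est}
\sigma_n^2=\frac1n\sum_{k,l=1}^nw\Bigl(\frac{k-l}{n}\Bigr)\bigl(h(X_k)-\hat\pi_n(h)\bigr)\bigl(h(X_l)-\hat\pi_n(h)\bigr).
\end{equation}
With $v(t)=\int_0^1w(t-y)\,\dd y$, define the centered kernel
\[
\phi(s,t)=w(s-t)-v(s)-v(t)+\int_0^1v(y)\,\dd y,\qquad s,t\in[0,1].
\]
It is called positive definite if $\sum_{k,l}c_kc_l\phi(t_k,t_l)\ge0$ for all finite families of reals $c_k$ and points $t_k\in[0,1]$.

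\begin{itemize}
\item[A2] The window $w$ is even and integrable on $[-1,1]$, and $w(0)-w(t)=\mathrm{O}(|t|)$ as $t\to0$. The kernel $\phi$ is positive definite and does not vanish identically.
\end{itemize}

This is weaker than Assumption A2 of \cite{A}, which asks for support $[-1,1]$ and class $\mathcal{C}^2$ on $(-1,1)$ in place of our bound at the origin. Integrability is implicit there in the definition of $v$.

\begin{example}
The Bartlett window $w(t)=(1-|t|)_+$ is the one recommended in \cite{A}. It has a corner at $0$, so it is not of class $\mathcal{C}^2$ on $(-1,1)$. It does satisfy A2 as stated here, because
\[
\phi(s,t)=\tfrac23-s(1-s)-t(1-t)-|s-t|
=2\int_0^1(\mathbf{1}_{\{s\le y\}}-y)(\mathbf{1}_{\{t\le y\}}-y)\,\dd y .
\]
\end{example}

Let $\{\alpha_j,\,j\in\I\}$, with $\I\subseteq\{1,2,\dots\}$, list with multiplicity the positive eigenvalues of the integral operator with kernel $\phi$ on $L^2[0,1]$. Let $Z_0,Z_1,\dots$ be independent $\mathbf{N}(0,1)$ variables. The following statement contains Theorem 2.2 of \cite{A}.

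\begin{theo}\label{main}
Assume \textup{A1--A2}, and let $h\in L^2(\pi)$ satisfy $0<\sigma_P^2(h)<\infty$. Let the chain be stationary, or start at any point $x$ for which \textup{(\ref{ergo})} holds. Then, jointly as $n\to\infty$,
\[
\sigma_n^2\wto\sigma_P^2(h)\sum_{j\in\I}\alpha_jZ_j^2
\qquad\text{and}\qquad
\mathbf{T}_n=\frac{1}{\sigma_n\sqrt n}\sum_{k=1}^n\bar h(X_k)\wto
\mathbf{T}_w=\frac{Z_0}{\sqrt{\sum_{j\in\I}\alpha_jZ_j^2}} .
\]
\end{theo}

\begin{proof}
See Section~\ref{secproofmain}.
\end{proof}

The proof shows that $\sigma_n^2\ge0$ and $\mathbb{P}(\sigma_n=0)\to0$, so $\mathbf{T}_n$ may be defined arbitrarily on $\{\sigma_n=0\}$. The law of $\mathbf{T}_w$ is continuous and symmetric. If $t_{1-\alpha/2}$ is its $(1-\alpha/2)$-quantile, the interval $\hat\pi_n(h)\pm t_{1-\alpha/2}\,\sigma_n/\sqrt n$ therefore covers $\pi(h)$ with probability tending to $1-\alpha$.

\section{Proofs}\label{secproofs}

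\subsection{Proof of Theorem \ref{main}}\label{secproofmain}

We may assume that $\pi(h)=0$, and we write $\sigma=\sigma_P(h)$. Terms that depend on at most one of $s,t$ drop out of a quadratic form whose coefficients sum to zero. Hence
\begin{equation}\label{center}
\sum_{k,l}c_kc_l\,\phi(t_k,t_l)=\sum_{k,l}c_kc_l\,w(t_k-t_l)\qquad\text{if }\sum_kc_k=0 .
\end{equation}
By (\ref{center}) and the Cauchy--Schwarz inequality for the positive definite kernel $\phi$,
\[
|\phi(s,y)-\phi(t,y)|^2\le2\bigl(w(0)-w(s-t)\bigr)\,\phi(y,y).
\]
Since $v$ is bounded, so is $\phi(y,y)$. The symmetric kernel $\phi$ is thus continuous, and Mercer's theorem (Theorem~\ref{mercer}) gives $\phi(s,t)=\sum_{j\in\I}\alpha_j\Psi_j(s)\Psi_j(t)$, with $0<\sum_{j\in\I}\alpha_j<\infty$. As $\int_0^1\phi(s,t)\,\dd s=0$, the eigenfunctions $\Psi_j$ remain an orthonormal system when we adjoin $\Psi_0\equiv1$.

Put $\alpha_0=1$. In $\Hs=\ell^2(\{0\}\cup\I)$, define
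\[
F(t)=\bigl(\sqrt{\alpha_j}\,\Psi_j(t)\bigr)_j,\qquad
G=\bigl(\sqrt{\alpha_j}\,Z_j\bigr)_j,\qquad
V_n=\frac1{\sqrt n}\sum_{k=1}^nF(k/n)\,h(X_k).
\]
Since $F(s)\cdot F(t)=1+\phi(s,t)$, identity (\ref{center}) becomes
\begin{equation}\label{key}
\Bigl|\sum_kc_kF(t_k)\Bigr|^2=\sum_{k,l}c_kc_l\,w(t_k-t_l)\qquad\text{if }\sum_kc_k=0 .
\end{equation}
We use (\ref{key}) twice. The coefficients $(1,-1)$ give
\begin{equation}\label{incr}
|F(s)-F(t)|^2=2\bigl(w(0)-w(s-t)\bigr),
\end{equation}
so $F$ is continuous and bounded. The coefficients $c_k=n^{-1/2}(h(X_k)-\hat\pi_n(h))$ at the points $t_k=k/n$ turn (\ref{est}) into
\begin{equation}\label{exact}
\sigma_n^2=|V_n-V_{n,0}\,\hat F_n|^2,\qquad\text{where }\hat F_n=\frac1n\sum_{k=1}^nF(k/n)
\end{equation}
and $V_{n,0}=n^{-1/2}\sum_{k=1}^nh(X_k)$ is the coordinate of $V_n$ with index $0$. The Riemann sums $\hat F_n$ converge to $\int_0^1F(t)\,\dd t=(1,0,0,\dots)$.

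Lemmas~\ref{stat} and~\ref{start} below show that $V_n\wto\sigma G$ in $\Hs$. By (\ref{exact}) and the continuous mapping theorem,
\[
(V_{n,0},\sigma_n^2)\wto\Bigl(\sigma Z_0,\ \sigma^2\sum_{j\in\I}\alpha_jZ_j^2\Bigr).
\]
The second coordinate of the limit is almost surely positive, and $\mathbf{T}_n=V_{n,0}/\sigma_n$. The theorem follows. \qed

\subsubsection{Gaussian limit of the weighted sum}

All the error terms are controlled by the next lemma.

\begin{lemma}\label{cov}
\textup{(1)} Let $\{Y_k\}$ be a real, stationary, square-integrable sequence, and let $a_1,\dots,a_n$ be vectors in a Hilbert space. Then
\[
\E\Bigl|\frac1{\sqrt n}\sum_{k=1}^na_kY_k\Bigr|^2\le\max_k|a_k|^2\sum_{|\ell|<n}\bigl|\E(Y_1Y_{1+|\ell|})\bigr| .
\]
\textup{(2)} Under \textup{A1}, $\sum_{|\ell|<n}|\gamma_\ell(f)|=\mathrm{o}(n)$ for every $f\in L_0^2(\pi)$.
\end{lemma}

\begin{proof}
For (1), the left side is $n^{-1}\sum_{k,l}(a_k\cdot a_l)\,\E(Y_kY_l)$, and each value of $k-l$ occurs at most $n$ times. For (2), A1 and dominated convergence give $\|P^\ell f-\pi(f)\|\to0$ for bounded $f$. This extends to $L^2(\pi)$ by density, because $P$ is a contraction. Hence $\gamma_\ell(f)\to0$ for $f\in L_0^2(\pi)$.
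\end{proof}

\begin{lemma}\label{stat}
For the stationary chain, $V_n\wto\sigma G$ in $\Hs$.
\end{lemma}

\begin{proof}
\emph{The cut-off.} Fix $m\ge1$ and define three elements of $L_0^2(\pi)$:
\[
g=\int_{[-1,\,1-1/m]}\frac{\mathcal{E}(\dd\lambda)h}{1-\lambda},\qquad u=Pg,\qquad r=\mathcal{E}\bigl((1-1/m,\,1]\bigr)h .
\]
Then $h=g-u+r$. The variables $D_k=g(X_k)-u(X_{k-1})$ are stationary martingale differences for $\mathcal{F}_k=\sigma(X_0,\dots,X_k)$, and almost surely
\begin{equation}\label{decomp}
h(X_k)=D_k+r(X_k)+\bigl(u(X_{k-1})-u(X_k)\bigr).
\end{equation}
By the spectral theorem,
\[
s_m^2:=\E_\pi D_1^2=\|g\|^2-\|Pg\|^2=\int_{[-1,\,1-1/m]}\frac{1+\lambda}{1-\lambda}\,\mu_h(\dd\lambda).
\]
Finiteness of $\sigma$ forces $\mu_h(\{1\})=0$, so $s_m\uparrow\sigma$ as $m\to\infty$. The measure $\mu_r$ is the restriction of $\mu_h$ to $(1-1/m,1)$, where $\lambda$ is positive. Therefore
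\begin{equation}\label{tail}
\sum_{\ell\in\mathbb{Z}}|\gamma_\ell(r)|=\int\sum_{\ell\in\mathbb{Z}}\lambda^{|\ell|}\,\mu_r(\dd\lambda)=\int\frac{1+\lambda}{1-\lambda}\,\mu_r(\dd\lambda)=\sigma^2-s_m^2 .
\end{equation}
Let $F^{(m)}$ and $G^{(m)}$ be $F$ and $G$ with the coordinates $j>m$ set to zero. Mercer's series converges uniformly on the diagonal, so $\varepsilon_m:=|F-F^{(m)}|_\infty\to0$. We compare $V_n$ with
\[
M_{m,n}=\frac1{\sqrt n}\sum_{k=1}^nF^{(m)}(k/n)\,D_k .
\]

\emph{The errors.} Insert (\ref{decomp}) into $V_n$ and sum the last term by parts. With $\Delta_k=F(k/n)-F((k-1)/n)$, this gives
\begin{align*}
V_n-M_{m,n}={}&\frac1{\sqrt n}\sum_{k=1}^n(F-F^{(m)})(k/n)\,D_k+\frac1{\sqrt n}\sum_{k=1}^nF(k/n)\,r(X_k)\\
&+\frac1{\sqrt n}\sum_{k=1}^n\Delta_k\,u(X_{k-1})+\frac{F(0)u(X_0)-F(1)u(X_n)}{\sqrt n}.
\end{align*}
The boundary term has second moment $\mathrm{O}(1/n)$. Apply Lemma~\ref{cov}(1) to the three sums, using in turn the orthogonality of the $D_k$, (\ref{tail}) and (\ref{incr}). Their second moments are at most
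\[
\varepsilon_m^2\sigma^2,\qquad|F|_\infty^2(\sigma^2-s_m^2),\qquad2\bigl(w(0)-w(1/n)\bigr)\sum_{|\ell|<n}|\gamma_\ell(u)| .
\]
For fixed $m$, the third bound is $\mathrm{O}(1/n)\cdot\mathrm{o}(n)$, by A2 and Lemma~\ref{cov}(2). Hence
\begin{equation}\label{approx}
\lim_{m\to\infty}\limsup_{n\to\infty}\E_\pi|V_n-M_{m,n}|^2=0 .
\end{equation}

\emph{The martingale.} Fix $m$ and $\theta\in\Hs$. Then $\theta\cdot M_{m,n}=n^{-1/2}\sum_kf(k/n)D_k$, where $f=\theta\cdot F^{(m)}$ is continuous and $\int_0^1f^2=\sum_{j\le m}\alpha_j\theta_j^2$. We apply Theorem~\ref{mclt}. The Lindeberg condition holds because $f$ is bounded and the $D_k$ are identically distributed and square-integrable.

Next, $\E_\pi(D_k^2\mid\mathcal{F}_{k-1})=q(X_{k-1})$, where $q=P(g^2)-u^2\in L^1(\pi)$ and $\pi(q)=s_m^2$. For any $q\in L^1(\pi)$,
\[
\frac1n\sum_{k=1}^nf(k/n)^2\,\bar q(X_{k-1})\to0\qquad\text{in }L^1 .
\]
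Indeed, for bounded $q$, Lemma~\ref{cov} bounds the second moment by $|f|_\infty^4\,n^{-1}\sum_{|\ell|<n}|\gamma_\ell(\bar q)|\to0$. The general case follows by density, since the $L^1$ norm is at most $2|f|_\infty^2\,\pi(|q|)$ for every $n$. So the sum of the conditional variances converges in probability to $s_m^2\int_0^1f^2$, and
\[
\theta\cdot M_{m,n}\wto\mathbf{N}\Bigl(0,\ s_m^2\sum_{j\le m}\alpha_j\theta_j^2\Bigr).
\]
The vectors $M_{m,n}$, $n\ge1$, lie in one finite-dimensional subspace. The Cram\'er--Wold device therefore gives $M_{m,n}\wto s_mG^{(m)}$ as $n\to\infty$. As $m\to\infty$, $s_mG^{(m)}\to\sigma G$ almost surely. Together with (\ref{approx}) and Theorem~\ref{twolimits}, this proves the lemma.
\end{proof}

\begin{rem}
Applying Lemma~\ref{cov}(1) to $h$ itself would not be enough. Spectral mass near $-1$ contributes little to $\sigma_P^2(h)$ but much to $\sum_\ell|\gamma_\ell(h)|$. The cut-off sends all the negative spectrum into $g$, where summation by parts deals with it.
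\end{rem}

\begin{lemma}\label{start}
For the chain started at a point $x$ satisfying \textup{(\ref{ergo})}, $V_n\wto\sigma G$ in $\Hs$.
\end{lemma}

\begin{proof}
Let $\Theta:\Hs\to[-1,1]$ be Lipschitz. Fix $m\ge1$, and for $n\ge m$ let $V_n'$ be $V_n$ with the terms $k<m$ deleted. As $F$ is bounded, $V_n-V_n'\to0$ along every path. So $\Theta(V_n)-\Theta(V_n')$ tends to zero in mean, under any initial law. Since $V_n'$ depends only on $(X_m,\dots,X_n)$, the Markov property at time $m$ gives $|\E_x\Theta(V_n')-\E_\pi\Theta(V_n')|\le\|P^m(x,\cdot)-\pi\|_{\mathrm{tv}}$. Thus
\[
\limsup_{n\to\infty}\bigl|\E_x\Theta(V_n)-\E_\pi\Theta(V_n)\bigr|\le\|P^m(x,\cdot)-\pi\|_{\mathrm{tv}} .
\]
Letting $m\to\infty$ and using Lemma~\ref{stat}, we get $\E_x\Theta(V_n)\to\E\,\Theta(\sigma G)$. Bounded Lipschitz functions determine weak convergence.
\end{proof}

\appendix
\setcounter{section}{1}
\setcounter{theo}{0}
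\section*{Appendix: Three classical theorems}

\begin{theo}[Mercer \cite{M}]\label{mercer}
Let $\phi$ be a continuous, symmetric, positive definite kernel on $[0,1]^2$, with positive eigenvalues $\alpha_j$ listed with multiplicity. There are corresponding continuous eigenfunctions $\Psi_j$, orthonormal in $L^2[0,1]$, such that $\phi(s,t)=\sum_j\alpha_j\Psi_j(s)\Psi_j(t)$, with absolute and uniform convergence. In particular, $\sum_j\alpha_j=\int_0^1\phi(t,t)\,\dd t$.
\end{theo}

\begin{theo}[{Hall and Heyde \cite[Corollary 3.1]{HH}}]\label{mclt}
For each $n$, let $\xi_{n,1},\dots,\xi_{n,n}$ be real square-integrable martingale differences for a fixed filtration $\{\mathcal{F}_k\}$. Suppose that $\sum_k\E(\xi_{n,k}^2\mathbf{1}_{\{|\xi_{n,k}|>\eta\}})\to0$ for every $\eta>0$, and that $\sum_k\E(\xi_{n,k}^2\mid\mathcal{F}_{k-1})$ converges in probability to a constant $s^2\ge0$. Then $\sum_k\xi_{n,k}\wto\mathbf{N}(0,s^2)$.
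\end{theo}

\begin{theo}[{Billingsley \cite[Theorem 3.2]{B}}]\label{twolimits}
Consider random elements of a separable metric space with metric $d$. Suppose that $M_{m,n}\wto L_m$ as $n\to\infty$ for each $m$, and that $L_m\wto L$ as $m\to\infty$. If $\lim_m\limsup_n\mathbb{P}(d(V_n,M_{m,n})\ge\eta)=0$ for every $\eta>0$, then $V_n\wto L$.
\end{theo}

\end{document}
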